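\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{fullpage}

\begin{document}

\title{On the Cost of Reversing Links Under the Mean Power Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We compare the directed and bidirectional models of SINR scheduling when the powers are fixed to the mean power assignment. In $\mathbb{R}^m$ with path loss exponent $m<\alpha<2m$ (in the plane, $2<\alpha<4$), we construct sets of $n$ links that fit into one slot, but need $\Omega(\sqrt{\log n})$ slots once every sender is exchanged with its receiver. This is tight: in any metric space, one directed slot can be split into $O(\sqrt{\log n})$ bidirectional slots. For $\alpha\ge 2m$ the worst case in $\mathbb{R}^m$ is $\Theta(\log\log n)$. These lower bounds limit how far Tonoyan's $O(\log n)$-approximation for fixed mean power can be improved. They apply, regardless of running time, to every algorithm that keeps the total affectance \emph{caused} by each link bounded by a constant, as Tonoyan's does. We also determine, up to constant factors, the trade-off between this bound and the schedule length.
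\end{abstract}

\section{Introduction}

Transmission requests in a wireless network, called \emph{links}, can share a time slot if the signal at every receiver dominates the interference there. The scheduling problem asks for a partition of the links into few such slots. In the \emph{directed model} only the sender of a link transmits, and in the \emph{bidirectional model} both of its nodes may transmit.

The \emph{mean power assignment} gives a link of length $l$ the power $l^{\alpha/2}$, where $\alpha$ is the path loss exponent. With these powers, the two models are hard to tell apart. If a set of links is feasible, then so is its reversal as far as any \emph{pair} of links is concerned, and the largest feasible subsets in the two directions have the same size up to a constant factor.

Tonoyan~\cite{source} treats both models with essentially one algorithm. For the directed model with fixed mean power it is an $O(\log n)$-approximation in fading metrics, where $n$ is the number of links. The algorithm decides whether two links may share a slot by looking at the \emph{larger} of their effects on each other. Its slots therefore remain nearly feasible when all links are reversed.

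We ask how much this symmetry costs. Equivalently, how much longer can a schedule become when the links are reversed, as they are when acknowledgments are sent?

\textit{Related Work.}
The bidirectional model was introduced and studied with mean power in~\cite{oblivious}, and the bounds were improved in~\cite{halldorsson,source}. For scheduling with fixed mean power, an $O(\log n)$-approximation is known in all metrics~\cite{capacity}.

Reversed links were used for acknowledgments by Kesselheim and V\"ocking~\cite{kessvok}. The closest work to ours is by Halld\'orsson and Mitra~\cite{distributed}. They call a feasible set \emph{bi-feasible} if each link also causes only a small total affectance, and they show that every feasible set has a bi-feasible subset of proportional size. Repeating this splits a feasible set into $O(\log n)$ bi-feasible sets. They also give a feasible set, under uniform power, in which one link causes affectance $\Omega(\log n)$. However, for uniform power the directed and bidirectional schedule lengths agree up to a constant factor (see~\cite[Sect.~6.3]{sketches}). For mean power we know of no earlier superconstant separation, and of no upper bound below $\log n$ in terms of $n$.

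Let $\Lambda$ be the ratio of the largest to the smallest link length. Halld\'orsson and Tonoyan~\cite{price} give an $O(\log\log\Lambda)$-approximation based on conflict graphs. It can use mean power when $\alpha$ exceeds twice the doubling dimension, and in that range it already bounds the cost of reversal by $O(\log\log\Lambda)$. For $\alpha<4$ they construct pairwise independent links in the plane that need $\Omega(\log n)$ slots with mean power~\cite[Theorem~11]{price}. That bound, like the $\Omega(\log\log\Lambda)$ bound of~\cite{halldorsson}, measures mean power against a \emph{better power assignment}. The bounds below measure mean power against itself.

\textit{About This Paper.}
For links in $\mathbb{R}^m$ with $\alpha>m$, we determine the worst-case ratio between the bidirectional and directed optimum under mean power. It is $\Theta(\sqrt{\log n})$ if $\alpha<2m$ and $\Theta(\log\log n)$ if $\alpha\ge 2m$. The same holds for the ratio between the optimum of the reversed and the original links, and with $\Lambda$ in place of $n$. The upper bound $O(\sqrt{\log n})$ holds in every metric space.

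The lower bounds survive even if each link may cause a total affectance as large as $2^{\sqrt{\log n}}$. A constant approximation factor is possible only with slots in which some link causes affectance $n^{\Omega(1)}$. These are limits on the structure of the schedules. We do not prove hardness for unrestricted algorithms, nor do we give a polynomial-time $O(\sqrt{\log n})$-approximation.

The square root arises as follows. In a feasible set, the short links gathered around the sender of a long link have only a small fraction of its power in total. In a nested instance the total power therefore decays geometrically with depth. A link needs about $2^k$ children to conflict, after reversal, with $k$ levels below it, and $k$ such levels take $2^{\Theta(k^2)}$ links. Section~\ref{S:lower} builds such instances, and Section~\ref{S:upper} shows that nothing smaller works.

Recursive instances made of one long link and many copies of a smaller instance appear in~\cite{graphs,price}. The new requirement here is that the whole instance be feasible in one direction. The upper bound borrows the charging to subtree sizes that is familiar from heavy path decompositions~\cite{sleator}.

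\section{Model and Preliminaries}

\subsection{Affectance Under Mean Power}

Let $L$ be a set of $n$ links in a metric space with distance $d$. Link $v$ has sender $s_v$, receiver $r_v$, length $l_v=d(s_v,r_v)>0$ and power $P_v=l_v^{\alpha/2}$. For a set $X$ we put $P(X)=\sum_{v\in X}P_v$. The exponent $\alpha>1$ is fixed, logarithms are binary, and hidden constants depend only on $\alpha$ and, in $\mathbb{R}^m$, on $m$.

As in~\cite{source}, we take the noise to be $0$ and the SINR threshold to be $1$ until Section~\ref{S:noise}. In the directed model, the \emph{affectance} of $w$ on $v$ is
\[
a_w(v)=\frac{P_w/d(s_w,r_v)^\alpha}{P_v/l_v^\alpha}=\frac{P_vP_w}{d(s_w,r_v)^\alpha}.
\]
In the bidirectional model it is $b(v,w)=P_vP_w/d(v,w)^\alpha$, where $d(v,w)$ is the least distance between a node of $v$ and a node of $w$. We write
\[
a_X(v)=\sum_{w\in X\setminus\{v\}}a_w(v),\qquad a_v(X)=\sum_{w\in X\setminus\{v\}}a_v(w),\qquad b_X(v)=\sum_{w\in X\setminus\{v\}}b(v,w).
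\]
The first two sums are the \emph{in-affectance} and the \emph{out-affectance} of $v$. A set $X$ is a \emph{$p$-signal set} if $a_X(v)<1/p$ for all $v\in X$, and it is \emph{feasible} if it is a $1$-signal set. The bidirectional notions use $b_X(v)$ instead. Unless stated otherwise, the directed model is meant.

A \emph{schedule} is a partition into feasible sets, called \emph{slots}. The least number of slots is $OPT(L)$ in the directed model and $OPT_B(L)$ in the bidirectional model. We use one outside result, which holds in both models (see~\cite[Theorem~1]{source}).

\begin{theorem}[\cite{hallwat}]\label{T:signal}
For $p'>p$, every $p$-signal set can be partitioned in polynomial time into at most $\lceil 2p'/p\rceil^2$ sets that are $p'$-signal sets.
\end{theorem}

\subsection{Reversed Links and Reversible Sets}

Let $L^*$ be obtained from $L$ by exchanging the sender and receiver of every link. The formula for $a_w(v)$ shows that in-affectance in $L^*$ equals out-affectance in $L$.

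For $\gamma\ge1$, call a feasible set $X$ \emph{$\gamma$-reversible} if $a_v(X)<\gamma$ for all $v\in X$. For constant $\gamma$ this is, up to constants, the bi-feasibility of~\cite{distributed}. Let $OPT_\gamma(L)$ be the least number of $\gamma$-reversible sets that partition $L$. Since $b(v,w)\ge\max\{a_v(w),a_w(v)\}$, we have
\[
OPT(L)\le OPT_\gamma(L)\le OPT_B(L)\qquad\mbox{and}\qquad OPT(L^*)\le OPT_B(L).
\]
Our bounds are expressed through two functions of $M\ge2$ and $\gamma\ge1$:
\[
F(M,\gamma)=1+\frac{\log M}{\sqrt{\log M}+\log\gamma},\qquad
G(M,\gamma)=\log\Big(2+\frac{\log M}{\log (2\gamma)}\Big).
\]
For $\gamma\le2^{\sqrt{\log M}}$ and large $M$, they are $\Theta(\sqrt{\log M})$ and $\Theta(\log\log M)$ respectively.

\section{Feasible Sets That Are Hard to Reverse}\label{S:lower}

In this section the space is $\mathbb{R}^m$ with $\alpha>m$. We fix a constant $p\ge1$, on which hidden constants may also depend.

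\subsection{The Construction}

The sum $Z=\sum_{z\in\mathbb{Z}^m\setminus\{0\}}|z|^{-\alpha}$ is finite because $\alpha>m$. Fix constants $0<\kappa\le1/2$ and $\sigma\ge4$ such that
\begin{equation}\label{E:constants}
2^{\alpha+1}\kappa+2(1+2^{\alpha+1}Z)\sigma^{-\alpha}<1/p,
\end{equation}
and put $\rho=3\sqrt m\,\sigma$.

Let $k\ge0$ be an integer and let $\gamma\ge1$. The construction uses positive integers $g_i$ and reals $\lambda_i$, for $0\le i<k$. With $\kappa_i=g_i^m\lambda_i^{-\alpha/2}$, we require for every $i$ that
\begin{gather}
2\rho g_i\le\lambda_i\le g_i^2,\label{E:p1}\\
\kappa_i\le\kappa,\label{E:p2}\\
\kappa_0\kappa_1\cdots\kappa_i\cdot\big(\lambda_i/(\rho g_i)\big)^\alpha\ge\gamma.\label{E:p3}
\end{gather}
Links of \emph{level} $i$ will have length $\ell_i$, where $\ell_0=1$ and $\ell_{i+1}=\lambda_i\ell_i$. Their power is $W_i=\ell_i^{\alpha/2}$. Note that
\begin{equation}\label{E:ratio}
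W_i/W_{i+1}=\kappa_i/g_i^m\le1/2.
\end{equation}

Fix a unit vector $\mathbf e$. The set $\Gamma_0$ is a single link from the origin to $\mathbf e$. The set $\Gamma_{i+1}$ consists of a \emph{root} link from the origin to $\ell_{i+1}\mathbf e$, together with the $g_i^m$ translates
\[
\Gamma_i+\sigma\ell_i z,\qquad z\in\{g_i+1,\dots,2g_i\}^m.
\]
The links of these translates are the \emph{descendants} of the root. This makes $\Gamma_k$ a rooted tree whose leaves are the links of level $0$.

\begin{lemma}\label{L:shape}
All nodes of $\Gamma_i$ lie within distance $\ell_i$ of the origin, and $P(\Gamma_i)\le2W_i$. The descendants of the root of $\Gamma_{i+1}$ have total power at most $2\kappa W_{i+1}$, and each of their nodes $x$ satisfies
\begin{equation}\label{E:annulus}
\sigma g_i\ell_i\le|x|\le\rho g_i\ell_i\le\ell_{i+1}/2.
\end{equation}
\end{lemma}
\begin{proof}
The first sentence is clear for $\Gamma_0$. Assume it for $\Gamma_i$. Each $z$ used in $\Gamma_{i+1}$ has $g_i+1\le|z|\le2\sqrt m\,g_i$, and each node of the corresponding translate is within $\ell_i$ of $\sigma\ell_iz$. Together with~(\ref{E:p1}), this gives~(\ref{E:annulus}). The translates have total power at most $2g_i^mW_i=2\kappa_iW_{i+1}\le2\kappa W_{i+1}\le W_{i+1}$. So the first sentence holds for $\Gamma_{i+1}$.\qed
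\end{proof}

\begin{lemma}\label{L:forward}
$\Gamma_k$ is a $p$-signal set.
\end{lemma}
\begin{proof}
Let $v$ be a link of level $j$. By~(\ref{E:annulus}), its descendants are at distance at least $\ell_j/2$ from $r_v$. Their affectance on $v$ is thus at most $2\kappa W_j^2/(\ell_j/2)^\alpha=2^{\alpha+1}\kappa$.

For $j\le i<k$, consider the copy of $\Gamma_{i+1}$ that contains $v$. By~(\ref{E:annulus}) and $\lambda_i\le g_i^2$, the affectance of its root on $v$ is at most
\[
\frac{W_jW_{i+1}}{(\sigma g_i\ell_i)^\alpha}=\sigma^{-\alpha}\,\frac{W_j}{W_i}\cdot\frac{\lambda_i^{\alpha/2}}{g_i^\alpha}\le\sigma^{-\alpha}\,\frac{W_j}{W_i}.
\]
Inside this copy, let $v$ belong to the translate of $\Gamma_i$ with index $z$. A translate with index $z'\ne z$ has power at most $2W_i$. Its distance from $r_v$ is at least $\sigma\ell_i|z-z'|-2\ell_i\ge\sigma\ell_i|z-z'|/2$. All these translates together contribute at most $2^{\alpha+1}Z\sigma^{-\alpha}W_j/W_i$.

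This accounts for every link other than $v$. By~(\ref{E:ratio}) we have $\sum_{i\ge j}W_j/W_i\le2$, so the total is at most the left side of~(\ref{E:constants}).\qed
\end{proof}

Level $j$ of $\Gamma_k$ has $n_j=(g_j\cdots g_{k-1})^m$ links. Give each of them the weight $\omega(v)=1/n_j$. Every level then has weight $1$, so $\omega(\Gamma_k)=k+1$.

\begin{lemma}\label{L:backward}
If $X\subseteq\Gamma_k$ and $a_w(X)\le\gamma$ for all $w\in X$, then $\omega(X)\le2$.
\end{lemma}
\begin{proof}
Let $w$ have level $i+1$ and let $v$ be a descendant of $w$ of level $j$. By~(\ref{E:ratio}),
\[
\frac{W_j}{W_{i+1}}=\frac{\kappa_j\cdots\kappa_i}{(g_j\cdots g_i)^m}=\kappa_j\cdots\kappa_i\,\frac{\omega(v)}{\omega(w)}.
\]
By~(\ref{E:annulus}) we have $d(s_w,r_v)\le\rho g_i\ell_i$. Using~(\ref{E:p3}) and the fact that every $\kappa_t\le1$, we get
\[
a_w(v)\ge\frac{W_j}{W_{i+1}}\Big(\frac{\ell_{i+1}}{\rho g_i\ell_i}\Big)^\alpha\ge\gamma\,\frac{\omega(v)}{\omega(w)}.
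\]
So if $w\in X$, the descendants of $w$ in $X$ weigh at most $\omega(w)$ in total.

Let $X_0$ consist of the links of $X$ that are not descendants of another link of $X$. Then $\omega(X)\le2\omega(X_0)$. The weight of a link equals the fraction of all leaves that lie in its subtree. The subtrees of the links in $X_0$ are disjoint, so $\omega(X_0)\le1$.\qed
\end{proof}

\subsection{Choosing the Parameters}

\begin{theorem}\label{T:lower}
Let $\alpha>m$. For all $M\ge2$ and $\gamma\ge1$ there is a $p$-signal set $L$ in $\mathbb{R}^m$, with $n\le M$ and $\Lambda\le M$, such that every partition of $L$ into sets with out-affectances at most $\gamma$ has $\Omega(G(M,\gamma))$ parts. If $\alpha<2m$, then $L$ can be chosen so that the number of parts is $\Omega(F(M,\gamma))$.
\end{theorem}
\begin{proof}
We take $L=\Gamma_k$. By Lemmas~\ref{L:forward} and~\ref{L:backward}, it is a $p$-signal set and needs at least $(k+1)/2$ parts. It has $n\le2\prod_ig_i^m$ and $\Lambda\le\prod_ig_i^2$. It remains to satisfy (\ref{E:p1})--(\ref{E:p3}) with $k$ large. The choice $k=0$, a single link, is always available.

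\emph{Case 1: $m<\alpha<2m$.} For $k\ge1$, put $g_i=g$ and $\lambda_i=\kappa^{-2/\alpha}g^{2m/\alpha}$ for all $i$. Then $\kappa_i=\kappa$. Since $1<2m/\alpha<2$, condition~(\ref{E:p1}) holds once $g$ exceeds a constant. Condition~(\ref{E:p3}) holds if
\[
g^{2m-\alpha}\ge\rho^\alpha\kappa^{-k}\gamma.
\]
We can therefore take $\log g=O(k+\log\gamma)$, which gives
\[
\log\max\{n,\Lambda\}\le Ck(k+\log\gamma)
\]
for a constant $C\ge1$. Let $k=\lfloor C^{-1}\log M/(\sqrt{\log M}+\log\gamma)\rfloor$. Then $k\le\sqrt{\log M}$, so the right side is at most $\log M$. Also $k+1=\Omega(F(M,\gamma))$.

\emph{Case 2: any $\alpha>m$.} Put $A=\lceil\alpha\rceil\ge2$, $g_i=g^{A^i}$ and $\lambda_i=g_i^2$. Then $\kappa_i=g_i^{m-\alpha}$, and (\ref{E:p1}) and (\ref{E:p2}) hold once $g$ exceeds a constant. Since $\alpha-m\le A-1$, we have $\prod_{t<i}g_t^{\alpha-m}\le g^{A^i-1}=g_i/g$. The left side of~(\ref{E:p3}) is therefore
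\[
\rho^{-\alpha}g_i^m\prod_{t<i}g_t^{m-\alpha}\ge\rho^{-\alpha}g.
\]
So we can take $\log g=O(\log(2\gamma))$, which gives $\log\max\{n,\Lambda\}\le CA^k\log(2\gamma)$ for a constant $C$. Choose the largest $k\ge1$ for which this is at most $\log M$, or $k=0$ if there is none. Then $k+1=\Omega(G(M,\gamma))$.\qed
\end{proof}

\section{Splitting a Feasible Set into Reversible Subsets}\label{S:upper}

We now work in an arbitrary metric space. Let $q\ge72$ be a constant depending only on $\alpha$; it is fixed in the proof of Theorem~\ref{T:euclid}. Put $\varepsilon=q^{-\alpha}$, and let $S$ be a $q^\alpha$-signal set. Ties in length are broken arbitrarily, and the words \emph{shorter} and \emph{longer} refer to the resulting total order.

\subsection{A Forest on the Links}

Let $v\in S$ be shorter than $w\in S$. Since $a_v(w),a_w(v)<\varepsilon$, both $d(s_v,r_w)$ and $d(r_v,s_w)$ exceed $q\sqrt{l_vl_w}$. Moving to the other node of $v$ changes a distance by at most $l_v\le\sqrt{l_vl_w}$. Hence
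\begin{equation}\label{E:sep}
d(v,w)\ge(q-1)\sqrt{l_vl_w}\ge(q-1)l_v.
\end{equation}
In particular, the distances from a node of $w$ to the two nodes of $v$ are within a factor $2$ of each other.

We say that $w$ \emph{covers} $v$ if $v$ is shorter than $w$ and $d(s_v,s_w)\le l_w$. The \emph{parent} of $v$ is the shortest link that covers it, if there is one. This defines a forest on $S$. Let $T_w$ be the subtree rooted at $w$, including $w$, and let $ch(w)$ be the set of children of $w$. For $c\in ch(w)$ put
\[
\phi_c=\frac{P_cP_w}{d(s_c,s_w)^\alpha}.
\]
By~(\ref{E:sep}), $\phi_c\le(q-1)^{-\alpha}\le2^\alpha\varepsilon$.

\begin{lemma}\label{L:forest}
For every $w\in S$:

1) $P(ch(w))\le2^\alpha\varepsilon P_w$;

2) if $c\in ch(w)$ and $v\in T_c$, then $d(s_v,s_w)\ge d(s_c,s_w)/2$;

3) if $v\in S$ is shorter than $w$ and $d(s_v,s_w)\le l_w/2$, then $v\in T_w$.
\end{lemma}
\begin{proof}
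A child $c$ of $w$ has $d(s_c,r_w)\le2l_w$, so $a_c(w)\ge2^{-\alpha}P_c/P_w$. Summing over the children gives 1).

By~(\ref{E:sep}), a child $c$ of $w$ also has $l_c\le l_w/(q-1)^2\le l_w/2$. Summing distances along a path of the forest, we get $d(s_v,s_u)\le2l_u$ whenever $v\in T_u$. Since $d(s_c,s_w)\ge4l_c$ by~(\ref{E:sep}), this gives 2).

For 3), let $u$ be the longest link, among $v$ and its ancestors, that is shorter than $w$. Then
\[
d(s_u,s_w)\le2l_u+l_w/2\le3l_w.
\]
By~(\ref{E:sep}) this forces $l_u\le9l_w/(q-1)^2\le l_w/4$, and hence $d(s_u,s_w)\le l_w$. So $w$ covers $u$, and the parent of $u$ is either $w$ or shorter than $w$. The choice of $u$ excludes the latter.\qed
\end{proof}

The next lemma shows that only the descendants of a link can make its bidirectional affectance large. Its estimate for longer links is of the same kind as~\cite[Theorem~4]{nonuniform}; we include a proof.

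\begin{lemma}\label{L:load}
For all $X\subseteq S$ and $w\in S$,
\[
b_X(w)\le5\cdot6^\alpha\varepsilon+4^\alpha\sum_{c\in ch(w)}\phi_c\,\frac{P(X\cap T_c)}{P_c}.
\]
\end{lemma}
\begin{proof}
Put $\delta_v=d(s_v,s_w)$ if $v$ is shorter than $w$, and $\delta_v=d(r_v,r_w)$ if $v$ is longer. Let $f(v)=P_vP_w/\delta_v^\alpha$. By the remark after~(\ref{E:sep}), $d(v,w)\ge\frac12\min\{d(s_v,r_w),\delta_v\}$. Therefore
\[
b(v,w)\le2^\alpha\big(a_v(w)+f(v)\big).
\]
We bound $f(v)$ in four cases.

\emph{Case 1.} If $v\in T_c$ for a child $c$ of $w$, then $f(v)\le2^\alpha\phi_cP_v/P_c$ by Lemma~\ref{L:forest}(2).

\emph{Case 2.} If $v$ is shorter than $w$ and $v\notin T_w$, then $\delta_v>l_w/2$ by Lemma~\ref{L:forest}(3). So $d(s_v,r_w)\le3\delta_v$ and $f(v)\le3^\alpha a_v(w)$.

\emph{Case 3.} If $v$ is longer than $w$ and $\delta_v\ge l_v$, then $d(s_v,r_w)\le2\delta_v$ and $f(v)\le2^\alpha a_v(w)$.

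\emph{Case 4.} The remaining links are longer than $w$ and have $\delta_v<l_v$. Name them $1,\dots,t$ from shortest to longest. By~(\ref{E:sep}) and the triangle inequality,
\[
(q-1)\sqrt{l_il_{i+1}}\le\delta_i+\delta_{i+1}\le l_i+\delta_{i+1}\le2l_{i+1}.
\]
Thus $l_{i+1}\ge4l_i$ and $\delta_{i+1}\ge(q-2)\sqrt{l_il_{i+1}}$. It follows that
\[
f(i+1)\le(q-2)^{-\alpha}P_w/P_i\le(q-2)^{-\alpha}2^{1-i}.
\]
Also $f(1)\le(q-1)^{-\alpha}$ by~(\ref{E:sep}). The values of $f$ in this case sum to at most $3(q-2)^{-\alpha}\le3\cdot2^\alpha\varepsilon$.

We add the four cases, using $a_S(w)<\varepsilon$ and $2^\alpha(1+3^\alpha+3\cdot2^\alpha)\le5\cdot6^\alpha$.\qed
\end{proof}

\subsection{Coloring the Forest}

Suppose that every link $c$ with a parent is given numbers $h_c\ge2$ and $R_c\ge1$. We call them \emph{admissible} if, for every $w\in S$,
\begin{equation}\label{E:admissible}
\sum_{c\in ch(w)}h_cP_c\le\frac{P_w}2\qquad\mbox{and}\qquad\sum_{c\in ch(w)}\frac{\phi_c}{R_c}\le2^{\alpha+1}\varepsilon.
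\end{equation}
For $v\in T_c$, let $H(v,c)$ be the product of the numbers $h_u$ along the path from $v$ up to $c$, including $v$ and excluding $c$. In particular $H(c,c)=1$. The parent of $c$ \emph{blocks} $v\in T_c$ if $\gamma H(v,c)<R_c$.

Informally, $h_c$ measures how fast the power decays down the forest, and $R_c$ determines how deep into $T_c$ the color of the parent is forbidden.

\begin{algorithm}\caption{Splitting a $q^\alpha$-signal set.}\label{A:split}
\begin{enumerate}
\item Input: a $q^\alpha$-signal set $S$ and a number $\gamma\ge1$.
\item Build the forest on $S$ and choose admissible numbers $h_c,R_c$.
\item From the longest link to the shortest, give each link the least color not used by the links that block it.
\item Output the color classes.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{L:color}
Every color class $X$ satisfies $b_X(w)<\gamma$ for all $w\in X$.
\end{lemma}
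\begin{proof}
We first show, by induction from the leaves, that $\sum_{v\in T_c}H(v,c)P_v\le2P_c$ for every link $c$. Indeed, the sum is at most $P_c+\sum_{u\in ch(c)}2h_uP_u$, and this is at most $2P_c$ by~(\ref{E:admissible}).

Let $w\in X$ and $c\in ch(w)$. No link $v\in X\cap T_c$ is blocked by $w$, so each has $H(v,c)\ge R_c/\gamma$. Hence $P(X\cap T_c)\le2\gamma P_c/R_c$. Lemma~\ref{L:load} and~(\ref{E:admissible}) now give
\[
b_X(w)\le5\cdot6^\alpha\varepsilon+4\cdot8^\alpha\varepsilon\gamma\le9(8/q)^\alpha\gamma<\gamma,
\]
because $q\ge72$ and $\alpha>1$.\qed
\end{proof}

Each class is a subset of the feasible set $S$, so it is $\gamma$-reversible. For $\gamma=1$ it is feasible in the bidirectional model.

It remains to count the colors. Fix a link $v$, and let $v=u_0,u_1,\dots,u_r$ be the path from $v$ to its root. For $0\le j\le r$ put
\[
Y_j=\log\gamma+\sum_{i<j}\log h_{u_i}.
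\]
We call $j<r$ a \emph{blocking index} if $u_{j+1}$ blocks $v$, that is, if
\begin{equation}\label{E:block}
Y_j<\log R_{u_j}.
\end{equation}
If no link has more than $t$ blocking indices, Algorithm~\ref{A:split} uses at most $t+1$ colors.

\begin{theorem}\label{T:metric}
Let $S$ be a $q^\alpha$-signal set in any metric space, and let $M\ge\max\{2,\min\{n,\Lambda\}\}$. There are admissible numbers with which Algorithm~\ref{A:split} runs in polynomial time and uses $O(F(M,\gamma))$ colors.
\end{theorem}
\begin{proof}
Put $\nu_u=|T_u|$ if $n\le\Lambda$, and $\nu_u=P_u$ otherwise. In both cases $\sum_{c\in ch(w)}\nu_c\le\nu_w$, and the ratio of any two values of $\nu$ is at most $M^\alpha$. For $c\in ch(w)$ choose
\[
h_c=2,\qquad R_c=\nu_w/\nu_c.
\]
These numbers are admissible by Lemma~\ref{L:forest}(1) and the bound $\phi_c\le2^\alpha\varepsilon$.

Now $Y_j=\log\gamma+j$. The numbers $\log R_{u_j}$ are nonnegative, and their sum telescopes to $\log(\nu_{u_r}/\nu_{u_0})\le\alpha\log M$. If there are $t$ blocking indices, summing~(\ref{E:block}) over them gives
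\[
t\log\gamma+\frac{t(t-1)}2\le\alpha\log M.
\]
So $t\le1+\sqrt{2\alpha\log M}$ and $t\log\gamma\le\alpha\log M$. Together these give $t+1=O(F(M,\gamma))$.\qed
\end{proof}

In $\mathbb{R}^m$ with $\alpha\ge2m$, little power fits close to the sender of a link, and larger values of $h_c$ become admissible.

\begin{theorem}\label{T:euclid}
Let $S$ and $M$ be as in Theorem~\ref{T:metric}, with $S$ in $\mathbb{R}^m$ and $\alpha\ge2m$. There are admissible numbers with which Algorithm~\ref{A:split} runs in polynomial time and uses $O(G(M,\gamma))$ colors.
\end{theorem}
\begin{proof}
For $c\in ch(w)$ let $\theta_c=l_w/d(s_c,s_w)$. Then $\phi_c=\theta_c^\alpha P_c/P_w$, and $1\le\theta_c\le\sqrt\Lambda$ by~(\ref{E:sep}). Choose
\[
h_c=2\theta_c^{\alpha/8},\qquad R_c=\min\{\theta_c^\alpha,n\}.
\]
The second condition in~(\ref{E:admissible}) holds because
\[
\sum_{c\in ch(w)}\frac{\phi_c}{R_c}\le\sum_{c\in ch(w)}\frac{P_c}{P_w}+\sum_{c\in ch(w)}\frac{\phi_c}n\le2^{\alpha+1}\varepsilon.
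\]

For the first condition, consider the balls of radius $l_c/4$ around the senders $s_c$, for $c\in ch(w)$. They are disjoint, since otherwise Lemma~\ref{L:forest}(3) would make one child a descendant of another. For $\theta\ge1$ let $K_\theta=\{c\in ch(w):\theta_c\ge\theta\}$. By~(\ref{E:sep}), the balls of the links in $K_\theta$ lie within distance $2l_w/\theta$ of $s_w$. Comparing volumes gives $\sum_{c\in K_\theta}l_c^m\le(8l_w/\theta)^m$. Since $\alpha/(2m)\ge1$,
\[
P(K_\theta)\le\Big(\sum_{c\in K_\theta}l_c^m\Big)^{\alpha/(2m)}\le(8/\theta)^{\alpha/2}P_w.
\]
Taking the geometric mean with Lemma~\ref{L:forest}(1), we get $P(K_\theta)\le8^\alpha\sqrt\varepsilon\,\theta^{-\alpha/4}P_w$. Grouping the children by $\lfloor\log\theta_c\rfloor$ yields
\[
\sum_{c\in ch(w)}h_cP_c\le2\cdot8^\alpha\sqrt\varepsilon\,P_w\sum_{i\ge0}2^{(i+1)\alpha/8-i\alpha/4}.
\]
The series converges. We fix $q$, depending only on $\alpha$, so that the right side is at most $P_w/2$.

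Finally, $R_c\le h_c^8$ and $R_c\le M^\alpha$. By~(\ref{E:block}), every blocking index $j$ therefore satisfies
\[
Y_{j+1}=Y_j+\log h_{u_j}\ge\tfrac98Y_j\qquad\mbox{and}\qquad Y_j<\alpha\log M.
\]
The sequence $Y_j$ is increasing, and $Y_j\ge\log(2\gamma)$ for $j\ge1$. If there are $t\ge2$ blocking indices, then at least $t-1$ of them are positive, and the last one gives $(9/8)^{t-2}\log(2\gamma)<\alpha\log M$. Hence $t+1=O(G(M,\gamma))$.\qed
\end{proof}

\section{How Good Can Reversible Schedules Be?}

Combining the last two sections gives the main result.

\begin{theorem}\label{T:main}
Let the powers be fixed to mean power, and let $M\ge2$ and $\gamma\ge1$. The maximum of $OPT_\gamma(L)/OPT(L)$ over link sets in $\mathbb{R}^m$ with $\min\{n,\Lambda\}\le M$ is
\[
\Theta(F(M,\gamma))\ \mbox{ if }m<\alpha<2m,\qquad\Theta(G(M,\gamma))\ \mbox{ if }\alpha\ge2m.
\]
The same bounds, with $\gamma=1$, hold for $OPT_B(L)/OPT(L)$ and for $OPT(L^*)/OPT(L)$. The upper bound $O(F(M,\gamma))$ holds in every metric space.
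\end{theorem}
\begin{proof}
By Theorem~\ref{T:signal}, an optimal schedule can be refined into $O(OPT(L))$ sets that are $q^\alpha$-signal sets. Apply Theorem~\ref{T:metric} or~\ref{T:euclid} to each of them. By Lemma~\ref{L:color} the resulting sets are $\gamma$-reversible, and for $\gamma=1$ they are feasible in the bidirectional model. This gives all the upper bounds.

For the lower bounds, take the set $L$ of Theorem~\ref{T:lower}, for which $OPT(L)=1$. All out-affectances are below $\gamma$ in a $\gamma$-reversible set. They are below $1$ in a bidirectional slot and in a set whose reversal is feasible.\qed
\end{proof}

For every $\alpha>2$, the integer $m=\lceil\alpha\rceil-1$ satisfies $m<\alpha<2m$. So $\Theta(F(M,\gamma))$ is also the answer for the class of all fading metrics and for the class of all metrics.

Lemma~\ref{L:backward} is a statement about weights. It therefore separates $L$ from $L^*$ by the same factors for maximum weight feasible subsets and for fractional schedules, although the unweighted capacities agree up to a constant factor.

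We now return to algorithms for the directed model. Call an algorithm \emph{orientation-blind} if it returns the same partition for $L$ and $L^*$, or the same distribution of partitions if it is randomized. Any algorithm that reads only the lengths and the quantities $d(v,w)$ and $\max\{a_v(w),a_w(v)\}$ is of this kind.

\begin{corollary}\label{C:barrier}
Let $\alpha>m$. Consider an algorithm for directed scheduling with fixed mean power that always outputs $\gamma$-reversible slots on inputs in $\mathbb{R}^m$ with $n,\Lambda\le M$. Its approximation factor on these inputs is $\Omega(G(M,\gamma))$, and it is $\Omega(F(M,\gamma))$ if $\alpha<2m$. In particular, a constant factor requires $\gamma=M^{\Omega(1)}$.

An orientation-blind algorithm that always outputs a valid schedule obeys these lower bounds with $\gamma=1$. If running time is unrestricted, they are attained by such an algorithm.
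\end{corollary}
\begin{proof}
The first part follows from Theorem~\ref{T:lower}. Every slot returned by an orientation-blind algorithm is feasible both in $L$ and in $L^*$, so it is $1$-reversible. Conversely, returning the lexicographically first optimal bidirectional schedule is orientation-blind, and Theorem~\ref{T:main} bounds its approximation factor.\qed
\end{proof}

The slots described in the analysis of Algorithm~2 of~\cite{source} are $2^\alpha$-reversible. Two links of such a slot from different length classes affect each other by less than $1/(2n)$ in both directions. Two links $v,w$ from the same class have lengths within a factor $2$, and both $d(s_v,r_w)$ and $d(s_w,r_v)$ exceed $3\sqrt{l_vl_w}\ge l_v+l_w$. These two distances differ by at most $l_v+l_w$, so $a_v(w)\le2^\alpha a_w(v)$. The in-affectance from the same class is at most $1/2$, so every out-affectance is at most $2^{\alpha-1}+1/2<2^\alpha$.

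Hence, in the plane with $2<\alpha<4$, no refinement of that algorithm which keeps this property can bring its factor $O(\log n)$ below $\Omega(\sqrt{\log n})$. For $\alpha>2m$, the corollary shows that the factor $O(\log\log\Lambda)$ of~\cite{price} is optimal among orientation-blind algorithms using mean power, even when they are compared only with the mean power optimum.

\section{Restoring the Noise}\label{S:noise}

Let the noise be $N\ge0$, let the SINR threshold be a constant $\beta\ge1$, and scale all powers by a common factor $c_0$. As in~\cite{source}, assume that $c_0P_v/l_v^\alpha\ge2\beta N$ for every link $v$.

In either model, every $2\beta$-signal set then meets the SINR constraints. Conversely, every set that meets them has in-affectances at most $1$. Passing to subsets never increases out-affectance. So by Theorem~\ref{T:signal}, each of $OPT(L)$, $OPT(L^*)$, $OPT_B(L)$ and $OPT_\gamma(L)$ changes by at most a constant factor.

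Thus Theorem~\ref{T:main} and Corollary~\ref{C:barrier} remain true under this assumption, with constants that also depend on $\beta$. With $p=2\beta$, the instances of Theorem~\ref{T:lower} still fit into a single slot.

\end{document}
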